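\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Sharp Ky Fan Principle for Graph Clustering\\ with Unassigned Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the normalized cut and ratio cut models depend on the number of clusters. For an undirected graph with nonnegative edge weights and positive vertex weights, let $I_q$ be the least sum of the cut ratios of $q$ disjoint clusters, where vertices may be left unassigned. Let $\rho_q$ be the $q$-th Cheeger constant, defined with the maximum in place of the sum. It is proven that
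\[
\rho_q\le I_q-I_{q-1}\le 9\rho_q
\]
for every graph and every $q$, and that the constant $9$ is best possible. This is a counterpart for cuts of Ky Fan's trace minimization theorem. It implies that every global minimizer of the sum is within a factor $9$ of optimal for all symmetric norms of the cut ratios at once. It also implies that a suitable reward per cluster selects exactly $k$ clusters whenever $\rho_{k+1}>9\rho_k$. If every vertex must be assigned, the optimal value lies between $\rho_1+\dots+\rho_q$ and $18$ times this sum, but its increments can exceed $\rho_q$ by a factor of order $q$. A polynomial-time method that adds clusters one at a time, given candidate clusterings, is derived. For hypergraphs of rank at most $2s+1$, $s\ge2$, the best constant is shown to be $(1+\sqrt{2s})^2$.
\end{abstract}

\section{Introduction}

Many clustering problems are trace minimization problems over matrices with orthonormal columns and additional combinatorial structure, see, e.g.,~\cite{SM2000,DGK2007}. Without that structure, the dependence on the number of columns is completely understood. If a symmetric matrix $A$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, then Ky Fan's theorem~\cite{Fan1949} gives
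\begin{equation}\label{eq:fan}
\min_{X^TX=\mathrm{Id}_q}\trace(X^TAX)=\lambda_1+\dots+\lambda_q .
\end{equation}
Hence the $q$-th column costs exactly the min-max value $\lambda_q$. In spectral clustering, this is why one can read the number of clusters from a gap in the spectrum.

Huang, Wei, Gallivan, and Van Dooren~\cite{HWGV2022} write clustering problems as optimization problems over
\[
\mathcal A_v=\{X\in\mathbb R^{n\times q}: X^TX=\mathrm{Id}_q,\ X\ge0,\ v\in\mathrm{span}(X)\},
\]
where $v$ is a positive vector, and solve a penalized version by a Riemannian method. The method takes $q$ as an input. They observe that the clusterings computed for different $q$ are nearly nested on networks with strong communities, and they leave the choice and dynamic update of $q$ as a main open task. Behind this task is a question about the model itself: what does the $q$-th cluster cost once the combinatorial constraints are imposed?

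We answer this question for graph cuts. Let $W$ be a symmetric nonnegative matrix indexed by $V=\{1,\dots,n\}$. For $S\subseteq V$, define the mass, the boundary, and (if $S\neq\emptyset$) the cut ratio by
\[
\pi(S)=\sum_{i\in S}v_i^2,\qquad \delta(S)=\sum_{i\in S,\,j\notin S}W_{ij},\qquad \phi(S)=\frac{\delta(S)}{\pi(S)} .
\]
A \emph{$q$-family} is a collection $\cS$ of $q$ pairwise disjoint nonempty subsets of $V$, and $\cost(\cS)=\sum_{S\in\cS}\phi(S)$. We consider the three problems
\begin{align}
N_q&=\min\{\cost(\cS):\cS\text{ is a $q$-family that covers }V\},\label{prob:N}\\
I_q&=\min\{\cost(\cS):\cS\text{ is a $q$-family}\},\label{prob:I}\\
\rho_q&=\min\{\max\nolimits_{S\in\cS}\phi(S):\cS\text{ is a $q$-family}\}.\label{prob:rho}
\end{align}
The numbers $\rho_1\le\dots\le\rho_n$ are the Cheeger constants, or multiway expansion constants, of the graph. We set $I_0=0$ and call $\Delta_q=I_q-I_{q-1}$ the \emph{marginal cost} of the $q$-th cluster.

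\subsection{Applications}

Let $L_v=\diag(v)^{-1}(\diag(W\mathbf 1_n)-W)\diag(v)^{-1}$. The supports of the columns of a matrix $X\in\mathcal A_v$ partition $V$, and each column is proportional to $v$ on its support. The column $x$ supported on $S$ satisfies $x^TL_vx=\phi(S)$. Therefore,
\[
N_q=\min_{X\in\mathcal A_v}\trace(X^TL_vX).
\]

\begin{example}[Normalized cut]
If $v_i^2=\sum_jW_{ij}$, then $\phi$ is the conductance and Problem~\eqref{prob:N} is the normalized cut problem of~\cite{SM2000}. In image segmentation, Problem~\eqref{prob:I} is the same model with a background region that is not scored.
\end{example}

\begin{example}[Ratio cut and community detection]
If $v=\mathbf 1_n$, then Problem~\eqref{prob:N} is the ratio cut problem. On a $d$-regular graph, the community detection objective of~\cite{HWGV2022} equals $\trace(X^TL_vX)-(q-1)d$ on $\mathcal A_v$, so it has the same minimizers.
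\end{example}

\paragraph{Connections between Problem~\eqref{prob:N} and Problem~\eqref{prob:I}}
The covering condition in~\eqref{prob:N} comes from the constraint $v\in\mathrm{span}(X)$. Lemma~\ref{le:cover} recalls that it changes the optimal value by at most a factor two, cf.~\cite{DJ2012}.

\begin{lemma}\label{le:cover}
Every $q$-family can be enlarged to a $q$-family that covers $V$ and has at most twice the cost. In particular, $I_q\le N_q\le 2I_q$.
\end{lemma}
\begin{proof}
Let $S_1$ have the largest mass among $S_1,\dots,S_q$, and replace it by $S_1'=V\setminus(S_2\cup\dots\cup S_q)$. Then $\delta(S_1')\le\sum_{j\ge2}\delta(S_j)$ and $\pi(S_1')\ge\pi(S_j)$ for all $j$. Hence $\phi(S_1')\le\sum_{j\ge2}\phi(S_j)$.
\end{proof}

\subsection{Our contribution}

The main result is that, for every $W$, $v$, and $1\le q\le n$,
\begin{equation}\label{eq:main}
\rho_q\le\Delta_q\le9\rho_q ,
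\end{equation}
and that $9$ cannot be lowered, even for weighted trees (Theorems~\ref{th:main} and~\ref{th:sharp}). Thus, term by term, the Cheeger constants play for Problem~\eqref{prob:I} the role that the eigenvalues play in~\eqref{eq:fan}. No assumption on gaps, degrees, or cluster sizes is needed. The result and its proof have the following consequences.

\begin{itemize}
\item The optimal normalized cut or ratio cut is determined by the Cheeger constants up to a universal factor: $\sum_{j\le q}\rho_j\le N_q\le18\sum_{j\le q}\rho_j$ (Corollary~\ref{co:sum}).
\item Every global minimizer of~\eqref{prob:I} is within a factor $9$ of the best $q$-family for every symmetric norm of the cut ratios (Theorem~\ref{th:norm}). In particular, it solves the min-max problem~\eqref{prob:rho} within a factor $9$, which is sharp.
\item If $9\rho_k<\alpha<\rho_{k+1}$, then every minimizer of $\cost(\cS)-\alpha|\cS|$ over families of all sizes has exactly $k$ clusters (Corollary~\ref{co:select}).
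\item If $\rho_{k+1}>54\rho_k$, then the minimizers of~\eqref{prob:I} for $q\le k$ are nearly nested with those for $k$. The relative error is at most $54\rho_k/\rho_{k+1}$ in each cluster (Theorem~\ref{th:nest}).
\item Given $\beta$-approximate solutions of~\eqref{prob:rho} for all sizes up to $q$, a polynomial-time method builds one $q$-family that is $9\beta$-approximate for all symmetric norms (Theorem~\ref{th:alg}).
\end{itemize}
Inequality~\eqref{eq:main} also holds for Cheeger clusters of bounded domains in any dimension (Corollary~\ref{co:domain}). For hypergraphs of rank at most $2s+1$, $s\ge2$, it holds with the sharp constant $(1+\sqrt{2s})^2$ (Theorems~\ref{th:main} and~\ref{th:hyper}).

Unassigned vertices are necessary for the termwise bound: it fails for $N_q-N_{q-1}$ by a factor of order $q$ (Example~\ref{ex:star}). Our results concern the discrete models. We make no claim about the stationary points of the $\ell_1$-penalized problem in~\cite{HWGV2022}.

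\subsection{Related work}

The quantity $I_q/q$ is the isoperimetric constant of Daneshgar, Hajiabolhassan, and Javadi~\cite{DHJ2010}. Daneshgar and Javadi~\cite{DJ2012} compare it with its covering version and study the sum and the maximum objectives on trees. The two objectives also appear in geometric analysis, as Cheeger clusters~\cite{Car2017} and higher Cheeger constants~\cite{BP2018}, and in the analysis of spectral clustering~\cite{PSZ2017,KM2015}. The only general comparison between them that we know from this literature is the elementary one, $\rho_q\le I_q\le q\rho_q$. It bounds the marginal cost, and the worst cluster of a minimizer, by $q\rho_q$. Inequality~\eqref{eq:main} replaces the factor $q$ by the optimal constant.

Higher-order Cheeger inequalities~\cite{LGT2014,LRTV2012} compare $\rho_q$ with the eigenvalue $\lambda_q$ of the normalized Laplacian. One has $\lambda_q/2\le\rho_q$, and a recent preprint of Li~\cite{Li2026} proves the optimal converse $\rho_q\le C\sqrt{\lambda_q\log(q+1)}$ with an absolute constant $C$. Because of the square root, these bounds do not compare two cut objectives within a constant factor. We do not use them. Combined with~\eqref{eq:main}, they give $\lambda_q/2\le\Delta_q\le9C\sqrt{\lambda_q\log(q+1)}$ in the normalized case.

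The closest argument to ours is that of Oveis Gharan and Trevisan~\cite{GT2014}. They use local improvements to construct clusters that are expanders when $\rho_{k+1}$ exceeds $\rho_k$; see~\cite{SZZ2026} for a recent algorithmic development. We borrow the idea that a cluster with no cheap split can hardly be crossed by a set with small boundary. We also use the posimodularity of cuts~\cite{NI2008}, the improvement of a set by minimum cuts due to Lang and Rao~\cite{LR2004}, and majorization as a route to simultaneous approximation~\cite{GM2006}. Nesting for an underestimated number of communities is proven in~\cite{JKLW2023} for a spectral method on random block models. Theorem~\ref{th:nest} is a deterministic statement about the minimizers of a cut objective.

\subsection{Organization}

Section~\ref{sec:pre} isolates the two properties of the boundary that are used. Section~\ref{sec:main} proves~\eqref{eq:main} and its consequences. Section~\ref{sec:alg} turns the proof into a method for updating $q$. Section~\ref{sec:sharp} constructs the extremal examples, and Section~\ref{sec:con} lists the remaining questions.

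\section{Notation and Preliminaries}\label{sec:pre}

A $q$-family is called \emph{optimal} if it attains $I_q$. The vector of cut ratios of a family $\cS$ is denoted by $\phi(\cS)$, and the sum of its $t$ largest entries by $\sigma_t(\cS)$, with $\sigma_0=0$. The $j$-th smallest entry of $\phi(\cS)$ is at least $\rho_j$. Hence every $q$-family satisfies
\begin{equation}\label{eq:lower}
\sigma_t(\cS)\ge\rho_{q-t+1}+\dots+\rho_q,\qquad 1\le t\le q .
\end{equation}

A norm on $\mathbb R^q$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. We use Ky Fan's dominance theorem~\cite{Fan1951}: if $x,y\ge0$ and, for each $t$, the sum of the $t$ largest entries of $x$ is at most that of $y$, then $\|x\|\le\|y\|$ for every symmetric norm.

A nonempty set $S$ is \emph{tight} if $\delta(B)\ge\phi(S)\pi(B)$ for all $B\subseteq S$. Every member of an optimal family is tight, since it could otherwise be replaced by a subset with a smaller cut ratio. The boundary created by splitting $S$ along $T$ is
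\[
\gamma(S,T)=\delta(S\cap T)+\delta(S\setminus T)-\delta(S).
\]

All these definitions make sense for any function $\delta:2^V\to[0,\infty)$ with $\delta(\emptyset)=0$. The upper bounds rely only on Assumption~\ref{as:1}, in which $s\ge2$ is an integer. Throughout, we write
\[
\theta=1+\sqrt{2s}.
\]

\begin{assumption}\label{as:1}
For all $S,T\subseteq V$ and every family $\cS$,
\begin{align}
\delta(S\setminus T)+\delta(T\setminus S)&\le\delta(S)+\delta(T),\label{eq:posi}\\
\sum_{S\in\cS}\gamma(S,T)&\le s\,\delta(T).\label{eq:overlap}
\end{align}
\end{assumption}

In a hypergraph with nonnegative weights, $\delta(S)$ is the total weight of the hyperedges that meet both $S$ and $V\setminus S$. The rank is the largest size of a hyperedge. Lemma~\ref{le:as} shows in particular that graphs have $\theta=3$.

\begin{lemma}\label{le:as}
The boundary function of a hypergraph of rank at most $2s+1$ satisfies Assumption~\ref{as:1}. In particular, that of a graph does so with $s=2$. The assumption is preserved if a term $\sum_{i\in S}b_i$ with $b\ge0$ is added to $\delta(S)$.
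\end{lemma}
\begin{proof}
Both inequalities are preserved by nonnegative linear combinations. The added term satisfies~\eqref{eq:posi} and has $\gamma=0$. It remains to consider one hyperedge $e$ of weight one. Its boundary function is symmetric and submodular, and submodularity for $S$ and $V\setminus T$ gives~\eqref{eq:posi}.

We have $\gamma(S,T)=0$ unless $e$ meets both $S\cap T$ and $S\setminus T$. If it meets both, then $\delta(T)=1$, and $\gamma(S,T)$ equals $2$ if $e\subseteq S$ and $1$ otherwise. The sum in~\eqref{eq:overlap} is therefore at most $\max\{2,\lfloor|e|/2\rfloor\}\,\delta(T)\le s\,\delta(T)$.
\end{proof}

\section{The Marginal Cost of a Cluster}\label{sec:main}

\subsection{The Ky Fan principle}

Lemma~\ref{le:tight} bounds the effect of splitting a tight set, and of removing tight sets from another set.

\begin{lemma}\label{le:tight}
Suppose Assumption~\ref{as:1} holds, and let $T\subseteq V$.
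\begin{itemize}
\item[(i)] If $S$ is tight and $m=\min\{\pi(S\cap T),\pi(S\setminus T)\}>0$, then
\[
\phi(S\cap T)+\phi(S\setminus T)\le2\phi(S)+\gamma(S,T)/m .
\]
\item[(ii)] If $\cL$ is a family of tight sets with union $U$, then
\[
\delta(T\setminus U)\le\delta(T)+\sum_{S\in\cL}\phi(S)\pi(S\cap T).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $B\subseteq S$, let $e(B)=\delta(B)-\phi(S)\pi(B)\ge0$. Then $e(S\cap T)+e(S\setminus T)=\gamma(S,T)$, and each of the two pieces $B$ satisfies $\phi(B)\le\phi(S)+e(B)/m$.

(ii) For one tight set $S$, inequality~\eqref{eq:posi} gives
\[
\delta(T\setminus S)\le\delta(T)+\delta(S)-\delta(S\setminus T)\le\delta(T)+\phi(S)\pi(S\cap T).
\]
Apply this to the members of $\cL$ in turn. Since they are disjoint, removing one of them does not change the intersection of $T$ with another.
\end{proof}

Lemma~\ref{le:exchange} is the key step. It says that either an inexpensive cluster can be split cheaply, or all the expensive clusters can be exchanged at once for a larger number of inexpensive ones.

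\begin{lemma}\label{le:exchange}
Suppose Assumption~\ref{as:1} holds. Let $\cS$ be a $(q-1)$-family of tight sets, and let $\cT$ be a $q$-family with $\phi(T)\le r$ for all $T\in\cT$. Let $\cL=\{S\in\cS:\phi(S)\le\theta r\}$, and let $U$ be the union of $\cL$. Then at least one of the following statements holds.
\begin{itemize}
\item[(a)] There are $S\in\cL$ and $T\in\cT$ such that $S\cap T$ and $S\setminus T$ are nonempty and
\[
\phi(S\cap T)+\phi(S\setminus T)\le\phi(S)+\theta^2r .
\]
\item[(b)] At least $q-|\cL|$ members $T$ of $\cT$ satisfy $T\setminus U\ne\emptyset$ and $\phi(T\setminus U)\le\theta r$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose (a) fails. Call $T\in\cT$ \emph{free} if $\pi(S\cap T)\le\pi(S)/2$ for all $S\in\cL$. For each $S$, at most one member of $\cT$ holds more than half of the mass of $S$. Hence at least $q-|\cL|$ members are free.

Let $T$ be free, and let $S\in\cL$ meet $T$. Lemma~\ref{le:tight}(i) applies with $m=\pi(S\cap T)$. Since (a) fails,
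\[
\gamma(S,T)>(\theta^2r-\phi(S))\,\pi(S\cap T)\ge\theta(\theta-1)r\,\pi(S\cap T).
\]
If $T$ meets $U$, we sum over these $S$ and use~\eqref{eq:overlap} with $s=(\theta-1)^2/2$ to get
\[
\theta(\theta-1)r\,\pi(T\cap U)<s\,\delta(T)\le\frac{(\theta-1)^2}{2}\,r\,\pi(T).
\]
The strict inequality forces $r>0$. Therefore,
\begin{equation}\label{eq:loss}
\pi(T\cap U)\le\frac{\theta-1}{2\theta}\,\pi(T),
\end{equation}
and this also holds if $T$ does not meet $U$. It follows from~\eqref{eq:loss} and Lemma~\ref{le:tight}(ii) that
\[
\pi(T\setminus U)\ge\frac{\theta+1}{2\theta}\,\pi(T),\qquad
\delta(T\setminus U)\le r\pi(T)+\theta r\,\pi(T\cap U)\le\frac{\theta+1}{2}\,r\,\pi(T).
\]
Thus $T\setminus U\neq\emptyset$ and $\phi(T\setminus U)\le\theta r$ for every free $T$, which proves (b).
\end{proof}

Theorem~\ref{th:main} is the main result.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:1} holds. For $1\le q\le n$ and every optimal $q$-family $\cS_*$,
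\[
\rho_q\le\max_{S\in\cS_*}\phi(S)\le\Delta_q\le\theta^2\rho_q .
\]
For graphs, $\theta^2=9$.
\end{theorem}
\begin{proof}
The first inequality follows from the definition of $\rho_q$. Deleting any $S$ from $\cS_*$ gives $I_{q-1}\le I_q-\phi(S)$, which is the second.

For the third, apply Lemma~\ref{le:exchange} to an optimal $(q-1)$-family $\cS$ and a minimizer $\cT$ of~\eqref{prob:rho}, with $r=\rho_q$. In case (a), splitting $S$ gives a $q$-family of cost at most $I_{q-1}+\theta^2r$. In case (b), keep $\cL$ and replace the other $q-1-|\cL|$ members of $\cS$ by $q-|\cL|$ of the sets $T\setminus U$. Each deleted set has cut ratio above $\theta r$, and each new set has cut ratio at most $\theta r$. The resulting $q$-family has cost at most $I_{q-1}+\theta r$.
\end{proof}

Summing over $q$ and using Lemma~\ref{le:cover} gives the analogue of~\eqref{eq:fan} on $\mathcal A_v$.

\begin{corollary}\label{co:sum}
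For every graph, every positive $v$, and $1\le q\le n$,
\[
\sum_{j=1}^q\rho_j\le\min_{X\in\mathcal A_v}\trace(X^TL_vX)\le18\sum_{j=1}^q\rho_j .
\]
\end{corollary}

Theorem~\ref{th:norm} shows that minimizing the sum takes care of every other symmetric norm.

\begin{theorem}\label{th:norm}
Suppose Assumption~\ref{as:1} holds, and let $\cS_*$ be an optimal $q$-family. For every $q$-family $\cT$ and every symmetric norm on $\mathbb R^q$,
\[
\|\phi(\cS_*)\|\le\theta^2\,\|\phi(\cT)\| .
\]
\end{theorem}
\begin{proof}
Deleting the $t$ worst members of $\cS_*$ leaves a $(q-t)$-family. By Theorem~\ref{th:main} and~\eqref{eq:lower},
\[
\sigma_t(\cS_*)\le I_q-I_{q-t}\le\theta^2(\rho_{q-t+1}+\dots+\rho_q)\le\theta^2\sigma_t(\cT).
\]
The dominance theorem completes the proof.
\end{proof}

Since the constant does not depend on the graph, the result passes to the continuum. For a nonempty bounded open set $\Omega\subset\mathbb R^d$, consider $q$ disjoint subsets $E_j\subseteq\Omega$ of positive volume and finite perimeter $P(E_j)$ in $\mathbb R^d$. Let $H_q(\Omega)$ and $h_q(\Omega)$ be the infima of the sum and of the maximum of the ratios $P(E_j)/|E_j|$, see~\cite{Car2017,BP2018}. Set $H_0(\Omega)=0$.

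\begin{corollary}\label{co:domain}
For all such $\Omega$ and all $d,q\ge1$, it holds that $h_q(\Omega)\le H_q(\Omega)-H_{q-1}(\Omega)\le9h_q(\Omega)$.
\end{corollary}
\begin{proof}
The lower bound follows by deleting the worst set of any competitor for $H_q$. For the upper bound, take competitors within $\epsilon$ of $H_{q-1}$ and of $h_q$. They divide their union into finitely many atoms of finite perimeter. Let the atoms of positive volume be the vertices of a graph, with their volumes as masses. Join two atoms by the $(d-1)$-dimensional measure of their common essential boundary.

By~\cite[Theorem~4.17]{AFP2000}, almost every essential boundary point of a finite partition into sets of finite perimeter is shared by exactly two of its parts. The perimeter of a union $S$ of atoms is therefore its graph boundary plus $\sum_{i\in S}b_i$, where $b_i$ is the measure of the interface between atom $i$ and the complement of all atoms. Lemma~\ref{le:as} and Theorem~\ref{th:main} give $H_q\le I_q\le I_{q-1}+9\rho_q\le H_{q-1}+9h_q+10\epsilon$.
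\end{proof}

\subsection{Choosing the number of clusters}

This subsection concerns graphs. By Theorem~\ref{th:main}, $\Delta_i\le9\Delta_j$ whenever $i\le j$. Moreover, if $\rho_k>0$, then $\Delta_{k+1}/\Delta_k$ is within a factor $9$ of $\rho_{k+1}/\rho_k$. The pronounced elbows of the curve $q\mapsto I_q$ are thus the large gaps between Cheeger constants. Corollary~\ref{co:select} gives the corresponding selection rule.

\begin{corollary}\label{co:select}
Let $1\le k<n$ and $9\rho_k<\alpha<\rho_{k+1}$. Then every minimizer of $\cost(\cS)-\alpha|\cS|$ over families of all sizes is an optimal $k$-family.
\end{corollary}
\begin{proof}
We have $\Delta_q\le9\rho_k<\alpha$ for $q\le k$, and $\Delta_q\ge\rho_{k+1}>\alpha$ for $q>k$. Hence $k$ is the unique minimizer of $I_q-\alpha q$.
\end{proof}

Theorem~\ref{th:nest} shows that, under a constant gap, underestimating the number of clusters merges or omits clusters but hardly splits them. The error bound holds for each cluster, however small its mass.

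\begin{theorem}\label{th:nest}
Let $1\le q\le k<n$, suppose $\rho_{k+1}>54\rho_k$, and let $\epsilon=\rho_k/\rho_{k+1}$. Let $\cR$ be an optimal $k$-family and $\cS$ an optimal $q$-family. Then there are pairwise disjoint nonempty sets $U_S$, $S\in\cS$, each a union of members of $\cR$, such that
\[
\pi(S\,\triangle\,U_S)\le54\,\epsilon\,\pi(S).
\]
\end{theorem}
\begin{proof}
Let $\alpha=\rho_{k+1}$. By Theorem~\ref{th:main}, $\Delta_{k+1}\ge\alpha$, and all members of $\cR$ and $\cS$ have cut ratio at most $9\epsilon\alpha\le\alpha/2$. Fix $S\in\cS$, and let $m_R=\min\{\pi(R\cap S),\pi(R\setminus S)\}$ for $R\in\cR$.

If $m_R>0$, then splitting $R$ along $S$ turns $\cR$ into a $(k+1)$-family. Lemma~\ref{le:tight}(i) gives $\alpha\le\phi(R)+\gamma(R,S)/m_R$, so $m_R\le2\gamma(R,S)/\alpha$. By~\eqref{eq:overlap},
\[
\sum_{R\in\cR}m_R\le4\delta(S)/\alpha\le36\,\epsilon\,\pi(S).
\]
Let $B$ be the part of $S$ that is not covered by $\cR$. If $B\ne\emptyset$, it can be added to $\cR$, so $\phi(B)\ge\alpha$. Lemma~\ref{le:tight}(ii) gives $\delta(B)\le18\epsilon\alpha\,\pi(S)$. Hence $\pi(B)\le18\epsilon\,\pi(S)$.

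Let $U_S$ be the union of the $R\in\cR$ with $\pi(R\cap S)>\pi(R)/2$. These unions are disjoint for different $S$, and $\pi(S\triangle U_S)=\sum_Rm_R+\pi(B)\le54\epsilon\,\pi(S)$. Since $54\epsilon<1$, the set $U_S$ is nonempty.
\end{proof}

\section{A Method for Updating the Number of Clusters}\label{sec:alg}

\subsection{Algorithm description}

Lemma~\ref{le:exchange} needs tight sets, but it does not need an optimal family. It can therefore be applied to computed clusterings. The resulting method for graphs is stated in Algorithm~\ref{alg:1}.

\begin{algorithm}[ht]
\caption{Split or exchange}\label{alg:1}
\begin{algorithmic}[1]
\Require Numbers $r_1\le\dots\le r_Q$ and, for each $q\le Q$, a $q$-family $\cT_q$ with all cut ratios at most $r_q$.
\State $\cS_0=\emptyset$;
\For{$q=1,\dots,Q$}
\State\label{st:tight} Form $\cS'$ by replacing each member of $\cS_{q-1}$ with a tight subset of no larger cut ratio;
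\State Let $\cL=\{S\in\cS':\phi(S)\le3r_q\}$, and let $U$ be its union;
\If{some $S\in\cL$ and $T\in\cT_q$ satisfy (a) of Lemma~\ref{le:exchange} with $r=r_q$}
\State $\cS_q=(\cS'\setminus\{S\})\cup\{S\cap T,\ S\setminus T\}$; \Comment{Split}
\Else
\State Choose $q-|\cL|$ nonempty sets $T\setminus U$, $T\in\cT_q$, with cut ratio at most $3r_q$;
\State Let $\cS_q$ consist of these sets and the members of $\cL$; \Comment{Exchange}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Step~\ref{st:tight} is the procedure of~\cite{LR2004}. Given $S$, minimize $\delta(B)-\phi(S)\pi(B)$ over $B\subseteq S$ by one minimum cut computation. If the minimum is zero, then $S$ is tight. Otherwise, the minimizer is a nonempty proper subset with a smaller cut ratio, and the procedure is repeated on it. Step~\ref{st:tight} thus takes at most $n$ minimum cuts, and the algorithm runs in polynomial time for rational data.

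The input may come from any pool of clusterings, such as runs of the method in~\cite{HWGV2022} with several values of $q$. Let $r_q$ be the least value, over the runs with at least $q$ clusters, of the $q$-th smallest cut ratio. Let $\cT_q$ consist of the $q$ best clusters of a run that attains it. These numbers are nondecreasing.

\subsection{Approximation analysis}

Theorem~\ref{th:alg} shows that the constant does not deteriorate over the iterations.

\begin{theorem}\label{th:alg}
For all $1\le t\le q\le Q$, the output of Algorithm~\ref{alg:1} satisfies
\begin{equation}\label{eq:alg}
\sigma_t(\cS_q)\le9\,(r_{q-t+1}+\dots+r_q).
\end{equation}
If $r_j\le\beta\rho_j$ for all $j\le q$, then $\cS_q$ is within a factor $9\beta$ of the best $q$-family for every symmetric norm. In that case, Lemma~\ref{le:cover} turns it into a solution of Problem~\eqref{prob:N} of cost at most $18\beta N_q$.
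\end{theorem}
\begin{proof}
The algorithm is well defined by Lemma~\ref{le:exchange}. We prove~\eqref{eq:alg} by induction on $q$. By the induction hypothesis with $t=1$, every member of $\cS'$ has cut ratio at most $9r_q$. Since tightening does not increase any $\sigma_t$, it suffices to show that any $t$ members of $\cS_q$ have total cut ratio at most $\sigma_{t-1}(\cS')+9r_q$.

Suppose $S$ is split into $A$ and $B$, so that $\phi(A)+\phi(B)\le\phi(S)+9r_q$. This gives the bound if both pieces are among the $t$ members. Since $S$ is tight, both pieces have cut ratio at least $\phi(S)$, and hence at most $9r_q$. If one piece is among the $t$ members, discard it. If neither is, discard any member. The discarded set has cut ratio at most $9r_q$, and the other $t-1$ sets belong to $\cS'$.

In an exchange, all members of $\cS_q$ have cut ratio at most $3r_q$. All but one of them can be matched to distinct members of $\cS'$ with no smaller cut ratio. Discard the unmatched one if it is among the $t$ members, and any member otherwise. The bound follows again.

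The remaining statements follow from~\eqref{eq:lower}, the dominance theorem, and Lemma~\ref{le:cover}.
\end{proof}

For instance, if one run has $q-1$ clusters of cut ratio at most $a$ and another has $q$ clusters of cut ratio $b\ge a$, then $\cost(\cS_q)\le9((q-1)a+b)$, while the second run has cost $qb$.

\section{Extremal Examples}\label{sec:sharp}

\subsection{Graphs}

Theorem~\ref{th:sharp} shows that the constant in Theorems~\ref{th:main} and~\ref{th:norm} is optimal for graphs. In the example, small clusters each keep a vertex that a much larger cluster needs. The loss compounds from level to level.

\begin{theorem}\label{th:sharp}
For every $\beta\in(1,9)$, there are a weighted tree, a positive vector $v$, and an integer $q$ with $\rho_q>0$, such that an optimal $q$-family has a member of cut ratio greater than $\beta\rho_q$. In particular, $\Delta_q>\beta\rho_q$. The same holds for the normalized cut if $W$ is allowed a nonzero diagonal.
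\end{theorem}
\begin{proof}
\emph{Parameters.} Fix $\alpha\in(\beta,9)$. For all real $x$,
\[
\alpha+x-x(\alpha-x-2)=x^2-(\alpha-3)x+\alpha\ge c:=\frac{(\alpha-1)(9-\alpha)}4>0 .
\]
Choose an integer $K\ge1$ so large that $\eta=\alpha/(K+1)$ satisfies $\alpha-\eta>\beta$ and $3\alpha\eta<c$. Let $x_l=l\eta$ for $0\le l\le K$, so that $x_K=\alpha-\eta$. Set $a_K=0$ and, for $l<K$,
\[
a_l=\frac{\alpha-x_l}2+\eta,\qquad b_l=\frac{\alpha+x_l}2 .
\]
Since $x_{l+1}(\alpha-x_l-2+2\eta)\le x_l(\alpha-x_l-2)+3\alpha\eta<\alpha+x_l$, we have
\begin{equation}\label{eq:step}
x_{l+1}(a_l-1)<b_l .
\end{equation}

\emph{The tree.} The vertices are \emph{hubs} and \emph{links}. The root is a hub of level $K$. Each hub of level $l+1$ has $m_l$ children, which are links of level $l$ and are joined to it by edges of weight $b_l$. Each link of level $l$ has one child, a hub of level $l$, joined to it by an edge of weight $a_l$. Hubs of level $0$ are leaves. Links have mass one, and hubs of level $l$ have mass $h_l$, where $h_{l+1}=m_lb_l/x_{l+1}$. The numbers $h_0,m_0,\dots,m_{K-1}$ are chosen below.

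Let $q$ be the number of hubs. For a hub $z$, let $T_z$ consist of $z$ and its children. Let the \emph{block} $R_z$ consist of $z$ and its parent link; the block of the root is a singleton. The blocks form a $q$-family $\cR$ that covers $V$. For a hub $z$ of level $l$,
\[
\phi(\{z\})=x_l+\frac{a_l}{h_l},\qquad\text{and}\qquad
\phi(R_z)=x_l+\frac{a_l-\eta}{h_l+1}<\phi(\{z\})\quad\text{if }l<K .
\]
Give $z$ the price $y(z)=\alpha-\phi(\{z\})$, and give its parent link the price $\phi(\{z\})-\phi(R_z)$. Extend $y$ additively to sets. Then
\begin{equation}\label{eq:equal}
\phi(\{z\})+y(z)=\phi(R_z)+y(R_z)=\alpha .
\end{equation}

Choose $h_0,m_0,m_1,\dots$ in this order, each large enough for the following conditions.
\begin{itemize}
\item[(C1)] $a_l/h_l\le\eta/2$ for all $l$. This makes all prices positive.
\item[(C2)] $\phi(T_z)<1$ for all hubs $z$. At level $0$, this ratio is $a_0/h_0$. At level $l+1$, it is $(m_la_l+a_{l+1})/(h_{l+1}+m_l)$. As $m_l\to\infty$, it tends to $a_l/(1+b_l/x_{l+1})$, which is less than one by~\eqref{eq:step}.
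\item[(C3)] $h_l\,y(u)\ge\delta(\{u\})+\alpha\pi(\{u\})$ for every vertex $u$ of level less than $l$. This is possible because the price, boundary, and mass of $u$ are fixed before $h_l$ is chosen.
\end{itemize}
The tree is connected and $q\ge2$, so (C2) gives $0<\rho_q<1$.

\emph{Optimality of $\cR$.} We claim that
\begin{equation}\label{eq:price}
\phi(S)+y(S)\ge\alpha\qquad\text{for all nonempty }S\subseteq V .
\end{equation}
The boundary and the mass are additive over the connected components of $S$, so some component has no larger cut ratio and no larger price. We may therefore assume that $S$ is connected. Let $l$ be its highest level, and let $S_0$ be the set of its vertices of level $l$.

The set $S_0$ is a link, a hub, or a block. A link has cut ratio $a_l+b_l>\alpha$. Together with~\eqref{eq:equal}, this shows that $S_0$ satisfies~\eqref{eq:price}.

If $S_0$ contains no hub, then $S=S_0$. Otherwise, $\pi(S)\ge h_l$. With $\mu=\min\{\alpha,\phi(S_0)\}$, condition (C3) gives
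\begin{equation}\label{eq:reduce}
\delta(S)-\mu\pi(S)\ge-\sum_{u\in S\setminus S_0}\bigl(\delta(\{u\})+\alpha\pi(\{u\})\bigr)\ge-h_l\,y(S\setminus S_0).
\end{equation}
Hence $\phi(S)+y(S)\ge\mu+y(S_0)\ge\alpha$, which proves~\eqref{eq:price}.

By~\eqref{eq:price}, every $q$-family has cost at least $q\alpha-y(V)$. By~\eqref{eq:equal}, the family $\cR$ attains this value, so it is optimal. The block of the root has cut ratio $\alpha-\eta>\beta>\beta\rho_q$, and Theorem~\ref{th:main} gives $\Delta_q>\beta\rho_q$.

Finally, multiply $W$ by a small positive constant and choose its diagonal so that its row sums are $v_i^2$. All cut ratios are multiplied by the same constant, which proves the last statement.
\end{proof}

Example~\ref{ex:star} shows that the covering constraint destroys the termwise bound.

\begin{example}[Stars]\label{ex:star}
Take a star with $q\ge3$ leaves, unit edge weights, and $v=\mathbf 1_{q+1}$. Every nonempty set of leaves has cut ratio one, so $\rho_q=1$. A partition into $q$ parts has exactly one pair, and the best pair is the center with a leaf. Hence $N_q=3(q-1)/2$. Grouping the center with two leaves gives $N_{q-1}\le4(q-2)/3$. Therefore,
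\[
N_q-N_{q-1}\ge\frac{q+7}{6}\,\rho_q .
\]
This order is the worst possible, since $N_q\le2q\rho_q$ by Lemma~\ref{le:cover}.
\end{example}

\subsection{Hypergraphs}

Theorem~\ref{th:hyper} shows that the dependence on $s$ in Theorem~\ref{th:main} is also exact.

\begin{theorem}\label{th:hyper}
For every integer $s\ge2$ and every $\beta\in(1,\theta^2)$, there are a weighted hypergraph of rank $2s+1$, a positive vector $v$, and an integer $q$ such that $\Delta_q>\beta\rho_q>0$.
\end{theorem}
\begin{proof}
We modify the previous construction. Fix $\alpha$ with $\max\{\beta,(\theta-2)^2\}<\alpha<\theta^2$. The quadratic $p(x)=x^2-(\alpha-2s+1)x+\alpha$ has discriminant $(\alpha-\theta^2)(\alpha-(\theta-2)^2)<0$. Let $c>0$ be its minimum, and choose $K$, $\eta$, and $x_l$ as before. Set $a_K=0$ and, for $l<K$, set $a_l=\alpha-x_l+\eta$ and $b_l=x_l$. Then
\begin{equation}\label{eq:step2}
sb_l+a_l-x_{l+1}(a_l-s)=p(x_l)+\eta(1+s-\alpha-\eta)\ge c-2\alpha\eta>0 .
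\end{equation}
Fix an integer $d\ge2$ with $a_l/d\le\eta$ for all $l$.

Keep the hubs, the links, the sets $R_z$ and $T_z$, and the edges of weight $b_l$. Replace the edges of weight $a_l$ as follows. For each hub $z$ of level $l+1$, add hyperedges of weight $a_l/d$, each consisting of $z$ and $s$ of the $m_l$ blocks directly below $z$, so that every such block lies in exactly $d$ of them. Let $h_{l+1}=m_l(b_l+a_l/s)/x_{l+1}$. For a hub $z$ of level $l$, we now have
\[
\phi(\{z\})=x_l+\frac{a_l}{h_l},\qquad\text{and}\qquad\phi(R_z)=x_l+\frac{a_l}{h_l+1}\quad\text{if }l<K .
\]
Define the prices as before, so that~\eqref{eq:equal} holds. The price $y_l>0$ of a link of level $l$ is fixed once $h_l$ is chosen.

Bipartite graphs with degrees $d$ and $s$ on the two sides exist with arbitrarily large girth~\cite{FLSUW1995}. Choose the incidence graph of the blocks and hyperedges below a hub of level $l+1$ to have girth greater than $2(1+\alpha/y_l)$. Taking disjoint copies makes $m_l$ as large as desired. As $m_l\to\infty$, the ratio $\phi(T_z)=(m_la_l/s+a_{l+1})/(h_{l+1}+m_l)$ has a limit less than one by~\eqref{eq:step2}. Hence (C1)--(C3) can be met.

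It remains to prove~\eqref{eq:price}. Call two vertices adjacent if they share a hyperedge, and let $S$ be connected. Its top level $S_0$ is the root or lies in the blocks directly below one hub. If $S_0$ contains no hub, then $S=S_0$, and otherwise~\eqref{eq:reduce} applies. It therefore suffices to treat $S_0$. The root is covered by~\eqref{eq:equal}, so let $S_0$ have level $l<K$.

We may assume $y(S_0)<\alpha$, so that $S_0$ has fewer than $\alpha/y_l$ links. By the girth condition, any $j$ of the blocks with $1\le j\le1+\alpha/y_l$ span a forest together with their hyperedges in the incidence graph. They therefore meet at least $(d-1)j+1$ of these hyperedges. Note also that $b_l+a_l(d-1)/d\ge\alpha$. There are three cases.
\begin{itemize}
\item If $S_0$ consists of $j$ links, then $\delta(S_0)\ge\alpha j$, so $\phi(S_0)\ge\alpha$.
\item Suppose $S_0$ has exactly one hub $z$. Let $S_1=S_0\cap R_z$, and let $j$ be the number of other links. Then $\delta(S_0)\ge\delta(S_1)+\alpha j$. Since $\phi(S_1)<\alpha$, we get $\phi(S_0)\ge\phi(S_1)$, and~\eqref{eq:equal} applies.
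\item If $S_0$ has at least two hubs, then (C1) gives $y(S_0)\ge2(\alpha-x_l)-\eta\ge\alpha-x_l$. Each hub has boundary $x_lh_l$ toward the lower level, and each link has an edge of weight $x_l$ to its parent. Hence $\phi(S_0)\ge x_l$.
\end{itemize}
Thus~\eqref{eq:price} holds. As before, $\cR$ is optimal, $0<\rho_q<1$, and $\Delta_q\ge\alpha-\eta>\beta$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:con}

When vertices may be left unassigned, the marginal cost of the $q$-th cluster of a graph was shown to lie between $\rho_q$ and $9\rho_q$, and the constant was shown to be optimal. This ties the sum objective of clustering to the min-max objective of spectral graph theory. It also gives worst-case guarantees for selecting $q$ under a constant gap, and for updating $q$ from candidate clusterings.

We do not know the best constant in Corollary~\ref{co:sum}. Theorem~\ref{th:nest} does not cover an overestimated number of clusters, for which nesting was also observed in~\cite{HWGV2022}. Finally, Example~\ref{ex:star} suggests adding an unscored background column to the Riemannian model when $q$ is to be selected. Whether this helps in computations remains to be tested.

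\end{document}
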